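# Pure Exploration with Heterogeneous Preference Feedback: How Large Must the Subsets Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification from subset-wise winner feedback when each query is answered by a new, anonymous user. Every user follows a linear multinomial logit model with her own parameter, drawn from an arbitrary unknown distribution. The best arm is the one with the highest mean utility, and pairwise comparisons cannot identify it. We show that slates of $K$ arms, with repetitions allowed, can, and we determine how the sample complexity depends on $K$.

Let $d$ be the feature dimension, $B$ the range of the utilities, $\epsilon$ the accuracy, and $L=\log(1/\epsilon)$. For small $\epsilon$, the problem is solvable on all arm sets if and only if $K\gtrsim e^{B/2}L$. Above this threshold, the minimax sample complexity is that of a linear bandit with numerical rewards, multiplied by
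$$B^2+L^{-1}\exp\big(\Theta(e^BL^2/K)\big).$$
Our lower bounds match the $d\log(1/\delta)/\epsilon^2$ term with universal constants, and the $d^2/\epsilon^2$ term up to a factor depending only on $B$. In particular, the parametric rate is attainable exactly when $K\gtrsim e^BL^2/\log(BL)$. We also prove that without repetitions no slate size suffices.

## 1 Introduction

Gupta, Saha and Katariya (2021) introduced best-arm identification with linear utilities and multinomial logit (MNL) feedback. The learner picks a slate from $\mathcal A^K$, where $\mathcal A\subset\mathbb R^d$ is the set of arms, and observes a noisy winner. The basic question about this model is what one gains by taking $K>2$.

For arms without features, winner feedback gives no worst-case gain (Saha and Gopalan, 2019). The bound of Gupta et al. contains a factor $1/K$, but it also contains $\kappa_\alpha^{-2}$, where $\kappa_\alpha$ is a curvature constant. If utilities differ by at most $B$, each slot wins with probability at most $e^B/K$. This forces $\kappa_\alpha\le e^B/K$, so their bound does not establish a gain either.

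The applications behind the model are advertising, retail and news feeds, where successive clicks come from different people. We keep the actions and the feedback of Gupta et al., and let each user draw her parameter from an unknown population. Mean utility is still linear in the features. Now, however, the slate size decides whether the best arm can be learned and at what rate. With $L=\log(1/\epsilon)$, our results give the following picture.

| Slate size | Cost of finding an $\epsilon$-optimal arm |
|---|---|
| $K\lesssim e^{B/2}L$ | infinite |
| $e^{B/2}L\lesssim K\lesssim e^BL^2/\log(BL)$ | linear-bandit rate times $\exp(\Theta(e^BL^2/K))$ |
| $K\gtrsim e^BL^2/\log(BL)$ | linear-bandit rate times $\Theta(B^2)$ |

The upper bound starts from an identity. Fill a fraction $p$ of the slate with one arm and the rest with another. After centering and scaling, the probability that the first arm wins integrates over $p\in[0,1]$ to exactly the difference of the two utilities. The identity is linear in the winning probability, so it survives averaging over users. Only the fractions $m/K$ can be played, so we face a quadrature problem with equispaced nodes and noisy values. Its solution turns one click into a nearly unbiased numerical reward (Theorem 1). An elimination algorithm then gives the upper bound (Theorem 2).

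The lower bound (Theorem 3) covers all adaptive algorithms and all slates. We construct a change in the population that moves a mean utility but is exponentially hard to see at every playable fraction. Theorem 4 shows that repeated arms are necessary.

**Related work.** Pure exploration with numerical linear rewards was developed by Soare et al. (2014) and Fiez et al. (2019). For a single logit model, Jun et al. (2021) give sharper confidence bounds, and Lee and Oh (2026) study optimal design. These works assume that one parameter generates all responses.

For heterogeneous users, anonymous comparisons do not determine average utility (Siththaranjan et al., 2024; Shirali et al., 2025). Gölz et al. (2025) quantify the resulting loss with one duel per user. The closest work to ours is by Aiyer and Shao (2026). They let the same user repeat a comparison, and show by moment matching that a number of repetitions logarithmic in the inverse gap is necessary. We observe only one winner per user.

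Our feedback model is the mixed logit of McFadden and Train (2000). Fox et al. (2012) identify it when features vary over an open set, whereas our arm set is an arbitrary finite set. Integrating a choice probability over a known utility shift is the special-regressor idea of Lewbel (2000). Here the shift comes from the numbers of copies. The conflict between accuracy and stability on equispaced grids is known in numerical analysis (Coppersmith and Rivlin, 1992; Platte et al., 2011). To our knowledge, no earlier work learns the best arm of an arbitrary mixed logit population on an arbitrary arm set from one winner per user, or determines the slate size this requires.

## 2 Problem Setting

Let $\mathcal A\subset\mathbb R^d$ contain $N\ge2$ arms, and let $B\ge1$ and $K\ge2$ be known. A *population* is a distribution $\mathcal P$ on $\mathbb R^d$ with a mean $\theta^*$, such that almost surely $|\langle\theta,a-a'\rangle|\le B$ for all $a,a'\in\mathcal A$. Nothing else is assumed about $\mathcal P$.

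At each step the learner chooses a slate $X=(x_1,\dots,x_K)\in\mathcal A^K$. An independent, unobserved user $\theta\sim\mathcal P$ arrives, and the learner sees slot $i$ win with probability
$$\frac{\exp\langle\theta,x_i\rangle}{\sum_{k=1}^K\exp\langle\theta,x_k\rangle}.$$
A point mass $\mathcal P$ gives the model of Gupta et al. (2021), whose slates may also repeat arms.

Let $a^*$ maximize $\langle\theta^*,a\rangle$, and put $\Delta_a=\langle\theta^*,a^*-a\rangle$. An algorithm is *$(\epsilon,\delta)$-PAC on $\mathcal A$* if, for every population, it stops after an almost surely finite number $\tau$ of queries and returns $\hat a$ with $\mathrm P(\Delta_{\hat a}\le\epsilon)\ge1-\delta$. When $\epsilon$ is below the smallest positive gap, this is exact identification.

Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Throughout,
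$$R=e^B,\qquad L=\log(1/\epsilon),\qquad d_N=\min\{d,\log N\},\qquad \Gamma_c(x)=B^2+\frac1x\exp\Big(\frac{cRx^2}{K}\Big).$$

## 3 Confidence Bound

For $m=1,\dots,K-1$ put $p_m=m/K$. For $|u|\le B$ and $0<p<1$, define
$$t(p)=p(1-p),\qquad v(p)=\big(t(p)^2+t(p)/R\big)^{-1/2},\qquad g_u(p)=\frac{e^u-1}{1+p(e^u-1)}.$$

Show $m$ copies of $a$ followed by $K-m$ copies of $a'$, and let $Y$ indicate that one of the first $m$ slots wins. With $u=\langle\theta,a-a'\rangle$ and $p=p_m$, direct calculation gives
$$\mathrm E[Y\mid\theta]=p+t(p)g_u(p),\qquad\text{while}\qquad\int_0^1g_u(p)\,dp=u.\tag{1}$$
We have $|g_u|\le\min\{R-1,1/t\}$, and therefore
$$\mathrm E[(Y-p)^2\mid\theta]=t\big(1+(1-2p)g_u\big)\le\min\{Rt,1\}\le2t^2v^2.\tag{2}$$
By Jensen's inequality, $|g_u(p_m)|\le\sqrt2\,v(p_m)$.

The next lemma replaces the integral in (1) by a sum over the playable fractions. It is proved in Appendix A.

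**Lemma 1.** *There is a universal $C_0\ge1$ with the following property. Let $0<b\le1/3$, $\ell=\log(B/b)$ and $K\ge C_0\sqrt R\,\ell$. Then there are real weights $\omega_1,\dots,\omega_{K-1}$ such that*
$$\max_{|u|\le B}\Big|\sum_m\omega_mg_u(p_m)-u\Big|\le b,\qquad W(\omega):=\sum_m|\omega_m|v(p_m)\le\sqrt{C_0\Gamma_{C_0}(\ell)}.$$

The weights depend only on $(K,B,b)$. They can be found by minimizing the convex function $W$ under the first constraint.

To *probe* a pair $(a,a')$, draw $m$ with probability $\pi_m=|\omega_m|v(p_m)/W(\omega)$, play the slate above once, and record
$$Z=\frac{\omega_m}{\pi_m}\cdot\frac{Y-p_m}{t(p_m)}.$$

**Theorem 1.** *Under the assumptions of Lemma 1, for every population and every pair of arms,*
$$|\mathrm EZ-\langle\theta^*,a-a'\rangle|\le b,\qquad \mathrm EZ^2\le\sigma^2:=2C_0\Gamma_{C_0}(\ell).$$

*Proof.* By (1), $\mathrm E[Z\mid\theta]=\sum_m\omega_mg_u(p_m)$, which is within $b$ of $u$. By (2),
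$$\mathrm E[Z^2\mid\theta]\le2\sum_{m:\,\omega_m\ne0}\omega_m^2v(p_m)^2/\pi_m=2W(\omega)^2.$$
Now average over $\theta$. ∎

For the upper bound we may assume that the differences of arms span $\mathbb R^d$, since otherwise we work in their span. For a distribution $\lambda$ on pairs, let $V_\lambda=\mathrm E_\lambda[(a-a')(a-a')^\top]$, and suppose it is invertible.

We use a robust inverse-propensity estimator, following Camilleri et al. (2021). Probe $nr$ independent pairs $(a_s,a'_s)\sim\lambda$ and split them into $r$ blocks of size $n$. For $x\in\mathbb R^d$, let $\hat\Delta(x)$ be the median of the block averages of $x^\top V_\lambda^{-1}(a_s-a_s')Z_s$.

**Corollary 1.** *If $r\ge8\log(1/\delta)$, then for each fixed $x$, with probability at least $1-\delta$,*
$$|\hat\Delta(x)-\langle\theta^*,x\rangle|\le\big(b+2\sigma/\sqrt n\big)\|x\|_{V_\lambda^{-1}}.$$

*Proof.* By Theorem 1, the bias of each summand is at most $b\,\mathrm E_\lambda|x^\top V_\lambda^{-1}(a-a')|\le b\|x\|_{V_\lambda^{-1}}$. Its second moment is at most $\sigma^2\|x\|^2_{V_\lambda^{-1}}$. By Chebyshev's inequality, each block violates the bound with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-r/8}$. ∎

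## 4 Algorithm

Corollary 1 lets us use phased elimination as in Soare et al. (2014) and Fiez et al. (2019). Phase $j$ has an active set $\mathcal A_j$, with differences $\mathcal G_j=\{a-a':a,a'\in\mathcal A_j\}$.

### 4.1 Action-Selection Strategy

Choose a distribution $\lambda_j$ on $\mathcal A^2$, with $V_{\lambda_j}$ invertible, such that
$$\rho_j=\max_{x\in\mathcal G_j}\|x\|^2_{V_{\lambda_j}^{-1}}$$
is at most twice its infimum over all such distributions. By the theorem of Kiefer and Wolfowitz (1960), this infimum is at most $d$. Hence $\rho_j\le2d$.

We only need estimates on a net. Give the span of $\mathcal G_j$ the norm whose unit ball is $\operatorname{conv}\mathcal G_j$, and let $\mathcal N_j\subseteq\mathcal G_j$ be a maximal $\frac12$-separated set. Comparing volumes and using maximality gives
$$|\mathcal N_j|\le\min\{5^d,N^2\},\qquad\max_{x\in\mathcal G_j}|\langle\theta,x\rangle|\le2\max_{x\in\mathcal N_j}|\langle\theta,x\rangle|\quad\text{for all }\theta.\tag{3}$$

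### 4.2 BAI-Mixed-MNL

**Algorithm 1.** Set $b=\epsilon/(50\sqrt d)$, $J=\lceil\log_2(B/\epsilon)\rceil$ and $\mathcal A_1=\mathcal A$. For $j=1,\dots,J$, while more than one arm is active:

1. Set $\epsilon_j=B2^{-j}$ and $\delta_j=\delta/(2(J-j+1)^2)$.
2. Probe pairs drawn from $\lambda_j$, in $r_j=\lceil8\log(|\mathcal N_j|/\delta_j)\rceil$ blocks of size $n_j=\lceil1024\sigma^2\rho_j/\epsilon_j^2\rceil$.
3. Let $\hat\theta_j$ minimize $\max_{x\in\mathcal N_j}|\hat\Delta(x)-\langle\theta,x\rangle|$.
4. Set $\mathcal A_{j+1}=\{a\in\mathcal A_j:\max_{a'\in\mathcal A_j}\langle\hat\theta_j,a'-a\rangle\le\epsilon_j/2\}$.

Return any active arm.

## 5 Analysis

### 5.1 Sample Complexity - Upper Bound

The usual instance complexity of a linear bandit that measures differences of arms is
$$\rho^*=\inf_\lambda\max_{a\in\mathcal A}\frac{\|a^*-a\|^2_{V_\lambda^{-1}}}{\max\{\Delta_a,\epsilon\}^2}.$$

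**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$, $\ell=\log(50B\sqrt d/\epsilon)$ and $K\ge C_0\sqrt R\,\ell$. Algorithm 1 is $(\epsilon,\delta)$-PAC on every arm set, and it always satisfies*
$$\tau\le C\,\Gamma_C(\ell)\,\frac d{\epsilon^2}\Big(d_N+\log\frac1\delta\Big).$$
*With probability at least $1-\delta$, it also satisfies $\tau\le C\,\Gamma_C(\ell)\,\rho^*J\,(d_N+\log(J/\delta))$.*

*Proof.* Since $\epsilon_j>\epsilon/2$ and $\rho_j\le2d$, we have $b\sqrt{\rho_j}\le\epsilon_j/16$. Also $2\sigma\sqrt{\rho_j/n_j}\le\epsilon_j/16$.

Apply Corollary 1 conditionally on the earlier phases. Since $\sum_j\delta_j<\delta$, with probability at least $1-\delta$ all estimates on $\mathcal N_j$ have error at most $\epsilon_j/8$, in every phase. On this event, $|\langle\hat\theta_j-\theta^*,x\rangle|$ is at most $\epsilon_j/4$ on $\mathcal N_j$. By (3), it is at most $\epsilon_j/2$ on $\mathcal G_j$. So $a^*$ is never removed, and every arm of $\mathcal A_{j+1}$ has gap at most $\epsilon_j$. As $\epsilon_J\le\epsilon$, the algorithm is PAC.

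Since $\sigma\ge B$, we always have
$$n_j\le C\sigma^2d\,4^{j-J}/\epsilon^2,\qquad r_j\le C\big(d_N+\log(1/\delta)+\log(J-j+1)\big).$$
Summing $n_jr_j$ gives the first bound.

On the event above, each $a\in\mathcal A_j$ has $\max\{\Delta_a,\epsilon\}\le2\epsilon_j$. The triangle inequality through $a^*$ gives $\rho_j\le32\epsilon_j^2\rho^*$. Moreover, $\mathrm E_\lambda\|a-a'\|^2_{V_\lambda^{-1}}\ge1$ for every $\lambda$, so $\rho^*\ge1/(4B^2)$. Thus $n_j\le C\sigma^2\rho^*$, which gives the second bound. ∎

### 5.2 Sample Complexity - Lower Bound

**Theorem 3.** *Let $d\ge2$, $\delta\le1/8$ and $\epsilon\le\min\{e^{-20},(32d)^{-2}\}$.*

1. *If $K\le\sqrt R\,L/400$, no algorithm is $(\epsilon,\delta)$-PAC on the standard basis $\{e_1,\dots,e_d\}$.*
2. *For every $K$ and every $(\epsilon,\delta)$-PAC algorithm on $\{e_1,\dots,e_d\}$, some population has*
$$\mathrm E\tau\ge c\,\Gamma_c(L)\,\frac d{\epsilon^2}\log\frac1\delta.$$
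3. *For every $K$ and every $(\epsilon,\delta)$-PAC algorithm on $\{0,1\}^d$, some population has*
$$\mathrm E\tau\ge c\,e^{-2B}\,\Gamma_c(L)\,\frac{d^2}{\epsilon^2}.$$

We need two lemmas. The first is the standard change of measure.

**Lemma 2** (Kaufmann et al., 2016, Lemma 1). *Let $Q_X$ and $Q'_X$ be the laws of the winning slot of $X$ under two populations, and let $N_X$ count the plays of $X$. For every event $E$ determined at an almost surely finite stopping time,*
$$\sum_X\mathrm E[N_X]\,\mathrm{KL}(Q_X\|Q'_X)\ge\mathrm{kl}(\mathrm P(E),\mathrm P'(E)).$$

Here $\mathrm{kl}$ is the binary relative entropy. It satisfies $\mathrm{kl}(x,y)\ge2(x-y)^2$. It also satisfies $\mathrm{kl}(x,y)\ge\log\frac1{2.4\delta}$ when $x\ge1-\delta$ and $y\le\delta$.

For a signed measure $\nu$ on $[-B,B]$, write $\|\nu\|$ for its total variation norm, and put $G_\nu(p)=\int g_u(p)\,d\nu(u)$. By (1), $\int_0^1G_\nu=\int u\,d\nu$. Let $D(p)=1-p+p/R$. The second lemma is proved in Appendix B.

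**Lemma 3.** *Let $0<\beta\le e^{-10}$ and $\ell=\log(1/\beta)$. There are a signed measure $\nu$ on $[-B,0]$ and a number $\eta\ge0$ such that*
$$\|\nu\|\le1,\qquad\int u\,d\nu=\beta,\qquad|G_\nu(p_m)|\le\frac{\beta\eta}{D(p_m)}\ \text{ for all }m,\qquad\eta^2\le\frac C{\Gamma_c(\ell)}.$$
*If $K\le\sqrt R\,\ell/200$, one can take $\eta=0$.*

*Proof of Theorem 3.* We take $\beta=8d\epsilon$ for parts 1 and 2, and $\beta=32\epsilon$ for part 3. In both cases $10\le L/2\le\ell\le L$. So Lemma 3 applies, and $\eta^2\le C/\Gamma_c(L)$.

**The populations.** Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition. Add mass at $0$ to $\nu_\pm$ to obtain probability measures $\mu_\pm$ on $[-B,0]$. Their means $m_\pm$ satisfy $m_+-m_-=\beta$.

For $\gamma\in[0,1]^d$, define $\mathcal P_\gamma$ as follows.

- With probability $1/2$, the user comes from a background distribution that does not depend on $\gamma$.
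- Otherwise, draw a uniform coordinate $j$, draw $U\sim\gamma_j\mu_++(1-\gamma_j)\mu_-$, and set $\theta=Ue_j$.

Both arm sets have binary features. Fix a slate and a coordinate $j$, and let $p$ be the fraction of slots with $x_{ij}=1$. The user $ue_j$ picks slot $i$ with probability $\frac1K(1+(x_{ij}-p)g_u(p))$. Since $g_0=0$, changing $\gamma_j$ changes the probability of slot $i$ by at most
$$\frac{|x_{ij}-p|\,|G_\nu(p)|}{2dK}\le\frac{|x_{ij}-p|\,\beta\eta}{2dKD(p)}.\tag{4}$$
Both sides vanish if $p\in\{0,1\}$. Below we use $\mathrm{KL}(Q\|Q')\le\sum_i(Q_i-Q'_i)^2/Q'_i$.

**Parts 1 and 2.** Let the background user have independent coordinates, uniform on $\{-B,0\}$. Then $\theta^*_j$ equals a constant plus $\gamma_j\beta/(2d)=4\epsilon\gamma_j$.

Under $\gamma^{(1)}=(\frac12,0,\dots,0)$, only $e_1$ is $\epsilon$-optimal. Under $\gamma^{(j)}=\gamma^{(1)}+e_j$, for $j\ge2$, only $e_j$ is. If $K\le\sqrt RL/400$, then $\eta=0$. By (4), these populations then generate identical feedback, which proves part 1.

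For part 2, we bound the slot probabilities from below.

- Suppose slot $i$ shows $e_j$. With probability $1/4$, the user is a background user with $\theta_j=0$. So the slot wins with probability at least $1/(4K)$.
- Suppose it shows $e_k$ with $k\ne j$. With probability $1/8$, the user is a background user with $\theta_j=-B$ and $\theta_k=0$. So the slot wins with probability at least $1/(8KD(p))$.

By (4) and $D(p)\ge1-p$, the divergence between $\gamma^{(1)}$ and $\gamma^{(j)}$ on this slate is at most
$$\frac{\beta^2\eta^2}{d^2}\left(\frac{p(1-p)^2}{D(p)^2}+\frac{2p^2(1-p)}{D(p)}\right)\le\frac{3p\beta^2\eta^2}{d^2}=192\,p\,\epsilon^2\eta^2.$$
Apply Lemma 2 with $E=\{\hat a=e_1\}$ and sum over $j\ge2$. On every slate, the fractions $p$ of the different arms sum to one. So under $\gamma^{(1)}$,
$$192\,\epsilon^2\eta^2\,\mathrm E\tau\ge(d-1)\log\frac1{2.4\delta}.$$
This proves part 2.

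**Part 3.** Let the background user be the constant vector $-\frac{m_++m_-}{2d}\mathbf 1$, and restrict $\gamma$ to $\{0,1\}^d$. Then $\theta^*_j=(2\gamma_j-1)\,8\epsilon/d$. An $\epsilon$-optimal arm therefore differs from $\gamma$ in at most $d/8$ coordinates.

It follows that the average of $\mathrm P_\gamma(\hat a_j\ne\gamma_j)$ over $\gamma$ and $j$ is at most $1/8+\delta\le1/4$. Hence there are $\gamma$ and $\gamma'$, differing only in a coordinate $j$, under which the probabilities of $\{\hat a_j=1\}$ differ by at least $1/2$.

Every slot wins with probability at least $1/(2KR)$. Also $\sum_i(x_{ij}-p)^2=Kt(p)$ and $D(p)^2\ge4t(p)/R$. By (4), the divergence on any slate is at most $R^2\beta^2\eta^2/(8d^2)$. Lemma 2 now gives $256R^2\epsilon^2\eta^2\,\mathrm E_\gamma\tau\ge d^2$. ∎

The two theorems combine as follows.

**Corollary 2.** *Let $d\ge2$, $\epsilon\le c/(Bd)^2$ and $\delta\le\min\{1/8,1/d\}$. Let $T^*$ be the smallest worst-case value of $\mathrm E\tau$ among $(\epsilon,\delta)$-PAC algorithms on $\{e_1,\dots,e_d\}$. Then $T^*=\infty$ for $K\le ce^{B/2}L$, while for $K\ge Ce^{B/2}L$,*
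$$c\,\Gamma_c(L)\le\frac{T^*}{d\,\epsilon^{-2}\log(1/\delta)}\le C\,\Gamma_C(L).$$
*For the worst arm set in $\mathbb R^d$, the same holds with $d+\log(1/\delta)$ in place of $\log(1/\delta)$ and an extra factor $e^{-2B}$ on the left.*

*Proof.* In Theorem 2 we now have $L\le\ell\le2L$. On the standard basis, $d_N\le\log(1/\delta)$. The rest is Theorem 3. ∎

The ratio in Corollary 2 is $O(B^2)$ when $K\ge Ce^BL^2/\log(BL)$. It is $\Omega(B^2L)$ when $K\le ce^BL^2/\log(BL)$. This gives the second threshold in the table of Section 1.

**Remark 1.** Our slates have exactly $K$ slots. If shorter slates are also allowed, Theorem 2 is unchanged. Parts 2 and 3 of Theorem 3 then hold with $RL^2/K$ replaced by its square root (see the end of Appendix B). So the threshold for the parametric rate moves by at most a factor $O(\log(BL))$. We do not claim part 1 for that variant.

### 5.3 Repeated Arms Are Necessary

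**Theorem 4.** *Let $d\ge2$, $B\ge2.5$, $\epsilon\le1/200$ and $\delta<1/2$. No algorithm that plays only slates of distinct arms, of any sizes, is $(\epsilon,\delta)$-PAC on $\{e_1,\dots,e_d\}$.*

*Proof.* In the first population, $\theta_j=\log w_j$. Here $w_1=4$ with probability $0.506$ and $w_1=1$ otherwise, $w_2=2$, and $w_j=1$ for $j\ge3$.

In the second population, draw $w$ in the same way and set $\theta_j=\log w'_j$, where $w'_j=\sum_{i=1}^{w_j}\xi_{ji}$. The $\xi_{ji}$ are uniform on $\{1,3\}$ and independent of each other and of $w$. All utilities lie in $[0,\log12]$, and $\log12<2.5$.

For any set $S$ of distinct arms and any $j\in S$, exchangeability of the $\xi_{ji}$ gives
$$\mathrm E\Big[\frac{w'_j}{\sum_{k\in S}w'_k}\;\Big|\;w\Big]=\frac{w_j}{\sum_{k\in S}w_k}.$$
So the two populations generate the same feedback.

The mean logarithms of sums of $1$, $2$ and $4$ of the $\xi_{ji}$ are $0.5493$, $1.3144$ and $2.0453$, to four decimals. The mean utilities are therefore $(0.7015,\,0.6931,\,0,\dots)$ in the first population and $(1.3063,\,1.3144,\,0.5493,\dots)$ in the second. The only $\epsilon$-optimal arm is $e_1$ in the first and $e_2$ in the second. ∎

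**Remark 2.** The copies need not be exact. Suppose each copy is replaced by a substitute whose utility is within $\varrho$ of the original for every user. The probability of each value of $Y$ then changes by a factor between $e^{-2\varrho}$ and $e^{2\varrho}$. For $\varrho\le b/(4\sigma)$, Theorem 1 holds with $2b$ and $2\sigma^2$. Thus distinct items suffice in a catalogue that has enough close variants of each arm.

## 6 Conclusion

When winners come from a population, the slate size controls both identifiability and the rate of learning. For bounded utilities, order $\log(1/\epsilon)$ slots are necessary and sufficient to find an $\epsilon$-optimal arm. Order $\log^2(1/\epsilon)/\log\log(1/\epsilon)$ slots are necessary and sufficient to do so at the rate of numerical rewards.

We have not determined the constant in the exponent, or the exact dependence on $B$ of the $d^2$ term. Our model also gives each slot its own Gumbel noise. The corresponding thresholds for other noise laws remain open.

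# Supplementary Material

## A Confidence Bound: Proof of Lemma 1

For $u\ne0$ we can write $g_u(p)=1/(p-z_u)$, with $z_u=1/(1-e^u)$. The pole $z_u$ is real, and
$$|2z_u-1|\ge\frac{R+1}{R-1}.\tag{5}$$
For $u=0$ we have $g_u=0$, and all the estimates below are trivial. We also use the symmetry $g_{-u}(1-p)=-g_u(p)$. Note that $\ell\ge1$ and $e^\ell\ge B$.

We treat two ranges of $K$, separated at $C_3R\ell$. The universal constant $C_3$ is fixed in A.1.

### A.1 Large slates: $K\ge C_3R\ell$

We use two classical inequalities for a real polynomial $P$ of degree at most $n$.

- *Coppersmith and Rivlin (1992).* There are universal $a_0,b_0>0$ such that, if $n\le K/2$ and $|P(m/K)|\le1$ for $m=0,\dots,K$, then $|P|\le a_0e^{b_0n^2/K}$ on $[0,1]$.
- *Bernstein.* For $0<p<1$, we have $|P'(p)|\le n\,t(p)^{-1/2}\max_{[0,1]}|P|$.

On $(0,1/2]$ we have $t\ge p/2$ and $v\le2\min\{\sqrt{R/p},1/p\}$. Splitting the integrals at $1/R$ and using symmetry gives
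$$\int_0^1v\le4(2+B)\le12B,\qquad\int_0^1v\,t^{-1/4}\le40R^{1/4}.\tag{6}$$

**Step 1: a rule that is exact on polynomials.** Let $k$ be an integer with $\sqrt R\,\ell\le k\le K/8$. Let $q$ be a polynomial of degree less than $k$, with $|q(p_m)|\le v(p_m)$ for $m=1,\dots,K-1$.

The polynomial $P=(t^2+t/R)q^2$ has degree at most $4k$. It takes values in $[0,1]$ at all the points $m/K$, including the endpoints. Hence $P\le A:=a_0e^{16b_0k^2/K}$ on $[0,1]$.

From any $p\in(0,1)$, move in the direction of $1/2$ to the next grid point. The distance is at most $1/K\le1/8$, and $t\ge\frac34t(p)$ along the way. Bernstein's inequality gives
$$P(p)\le1+\frac{5kA}{K\sqrt{t(p)}}.$$
Since $|q|=v\sqrt P$, (6) yields
$$\Big|\int_0^1q\Big|\le\overline W:=12B+90\big(kA\sqrt R/K\big)^{1/2}.$$

A polynomial of degree less than $k$ is determined by the vector $(q(p_m)/v(p_m))_m$. We have shown that integration is a linear functional of norm at most $\overline W$ on these vectors, for the maximum norm. Extend it to $\mathbb R^{K-1}$ by the Hahn–Banach theorem. This gives weights with $W(\omega)\le\overline W$ and $\sum_m\omega_mq(p_m)=\int_0^1q$ for every $q$ of degree less than $k$.

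Because $k\sqrt R/K\le\ell^{-1}k^2/K\le\ell^{-1}e^{k^2/K}$, there is a universal $C_1\ge1$ with
$$\overline W\le C_1\big(B+\ell^{-1/2}e^{C_1k^2/K}\big).\tag{7}$$

**Step 2: the bias.** Let $Q(p)=T_k(2p-1)$, where $T_k$ is the Chebyshev polynomial. Then $|Q|\le1$ on $[0,1]$. By (5),
$$|Q(z_u)|\ge\frac12\Big(\frac{\sqrt R+1}{\sqrt R-1}\Big)^k\ge\frac12e^{2k/\sqrt R}.$$
The function $g_u\cdot(1-Q/Q(z_u))$ is a polynomial of degree less than $k$, so the rule integrates it exactly. Therefore
$$\Big|\sum_m\omega_mg_u(p_m)-u\Big|\le\frac{\int_0^1|g_u|+\sum_m|\omega_m||g_u(p_m)|}{|Q(z_u)|}\le2\big(B+\sqrt2\,\overline W\big)e^{-2k/\sqrt R}\le3\overline We^{-2k/\sqrt R}.$$

**Step 3: the choice of $k$.** Set
$$C_2=1+\log(6C_1),\qquad k=\lceil C_2\sqrt R\,\ell\rceil,\qquad C_3=16C_1C_2.$$
If $K\ge C_3R\ell$, then $K\ge8C_1k\sqrt R$. So $k$ is admissible in Step 1, and (7) gives $\overline W\le2C_1Be^{k/\sqrt R}$. The bias is then at most $6C_1Be^{-C_2\ell}\le Be^{-\ell}=b$. Finally, (7) and $k\le2C_2\sqrt R\,\ell$ give $\overline W^2\le C\Gamma_C(\ell)$.

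### A.2 Small slates: $C_0\sqrt R\,\ell\le K\le C_3R\ell$

In this range we argue by duality and analytic continuation.

We first fix a constant. Let $\mathbb D_+=\{\zeta:|\zeta|<2,\ \operatorname{Re}\zeta>0\}$ and $I_0=[\sqrt2,\sqrt3]$. The harmonic measure of $I_0$ in $\mathbb D_+\setminus I_0$ is a positive harmonic function. By Hopf's lemma at $0$, it is at least $c_0\zeta$ for $\zeta\in(0,1]$, with $c_0>0$ universal. So if $\Psi$ is analytic on $\mathbb D_+$ and $|\Psi|\le1$, the two-constants theorem gives
$$|\Psi(\zeta)|\le\big(\max_{I_0}|\Psi|\big)^{c_0\zeta},\qquad0<\zeta\le1.\tag{8}$$

Put
$$C_4=\max\{3C_3^2,(25/c_0)^2\},\qquad n=\lceil C_4R\ell^2/K\rceil,\qquad y=2n/K,\qquad\overline W=B4^n.$$
From $K\le C_3R\ell$ we get $C_4R\ell^2/K\ge3C_3\ell$. Hence
$$n\le2C_4R\ell^2/K,\qquad2^{n/2}\ge e^\ell\ge B,\qquad y\ge1/R.$$
Taking $C_0\ge4\sqrt{C_4}$ ensures $y\le1/4$. We also have $\overline W^2\le32^n\le64^n/\ell\le\Gamma_C(\ell)$. So it suffices to find weights with $W(\omega)\le\overline W$ and bias at most $b$.

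**Step 1: duality.** Suppose there are no such weights. The functions $u\mapsto\sum_m\omega_mg_u(p_m)$ with $W(\omega)\le\overline W$ form a compact convex subset of $C[-B,B]$. Its distance from the function $u\mapsto u$ then exceeds $b$. By separation, there is a real signed measure $\nu$ with $\|\nu\|=1$ such that $G=G_\nu$ satisfies
$$\int_0^1G=\int u\,d\nu>b+\overline W\max_m\frac{|G(p_m)|}{v(p_m)}.\tag{9}$$
The left side is at most $B$. Hence $|G(p_m)|\le4^{-n}v(p_m)\le4^{-n}/t(p_m)$ for all $m$.

**Step 2: $G$ is small away from the endpoints.** Fix $p\in[y,1/2]$. Let $x_1<\dots<x_n$ be the first $n$ grid points that are at least $p$. Then
$$x_i-p\le i/K,\qquad x_n\le5/8,\qquad t(x_i)\ge t(p)/2,\qquad|z_u-x_i|\ge y.$$
The Lagrange basis polynomials $l_i$ of these nodes satisfy
$$|l_i(p)|\le\frac{n!/i}{(i-1)!\,(n-i)!}=\binom ni.$$
The interpolation error for $g_u$ is
$$\Big|g_u(p)-\sum_il_i(p)g_u(x_i)\Big|=|g_u(p)|\prod_i\Big|\frac{p-x_i}{z_u-x_i}\Big|\le\frac{2^{-n}}{t(p)}.$$
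Integrating against $\nu$ gives $|G(p)|\le3\cdot2^{-n}/t(p)$. By symmetry, this holds on all of $[y,1-y]$.

**Step 3: continuation to the endpoints.** With the principal logarithm, define
$$H(z)=\int\Big[\log\big(1+z(e^u-1)\big)-\log\frac{1+e^u}2\Big]d\nu(u).$$
This function is analytic on $\Omega=\mathbb C\setminus\big((-\infty,-1/R]\cup[1+1/R,\infty)\big)$. It is real on $[0,1]$, and it satisfies $H'=G$, $H(1/2)=0$ and $|\operatorname{Im}H|\le\pi$.

So $\Phi=\tanh(H/4)$ is analytic on $\Omega$, with $|\Phi|\le1$. On $[y,1-y]$, Step 2 gives
$$|H|\le3\cdot2^{-n}\log\frac{1-y}y\le3B2^{-n},\qquad\text{so}\qquad|\Phi|\le2^{-n/2}.$$

The map $\zeta\mapsto y\zeta^2-1/R$ sends $\mathbb D_+$ into $\Omega$, and $I_0$ into $[y,3y]\subseteq[y,1-y]$. It sends $\zeta_0=(Ry)^{-1/2}\le1$ to $0$. By (8),
$$\log|\Phi(0)|\le-\frac{n\log2}2\,c_0\sqrt{\frac K{2nR}}\le-\frac{c_0}5\sqrt{\frac{nK}R}\le-5\ell.$$
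Thus $|H(0)|\le8e^{-5\ell}$. By symmetry, $|H(1)|\le8e^{-5\ell}$. Hence
$$\int_0^1G=H(1)-H(0)\le16e^{-5\ell}\le e^{-\ell}\le b,$$
which contradicts (9). Taking $C_0$ large enough for both ranges completes the proof. ∎

## B Sample Complexity: Lower Bound

We prove Lemma 3 by multiplying analytic factors, each of which removes one grid point. For $y\in\mathbb C\setminus(-\infty,-1]$, put $\zeta=\sqrt{1+y}$, so that $\operatorname{Re}\zeta>0$.

**Lemma 4.** *For each $s>0$ there is a function $\phi_s(y)$ that is analytic in $\zeta$ on a neighborhood of $\{\operatorname{Re}\zeta\ge0\}$, is real for real $\zeta$, and satisfies:*

- *(a) $\phi_s(s)=0$, and $|\phi_s(y)|\le1/3$ for real $y\ge s$;*
- *(b) $|\phi_s|\le e^{13/\sqrt s}$ whenever $\operatorname{Re}\zeta\ge0$;*
- *(c) $\phi_s(y)\ge\max\{1/2,e^{-3/\sqrt s}\}$ for $0\le y\le\min\{1,s/16\}$.*

*Proof.* **Case $s\ge8$.** Put $\alpha=\sqrt{1+s}\ge3$ and
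$$\phi_s=A\,\frac{\alpha(\alpha-\zeta)}{(\alpha+\zeta)^2},\qquad A=\frac{(\alpha+1)^2}{\alpha(\alpha-1)}\le1+\frac5\alpha\le\frac83.$$
Part (a) follows from $(\zeta+\alpha)^2-8\alpha(\zeta-\alpha)=(\zeta-3\alpha)^2\ge0$. Part (b) holds because $\alpha$ and $|\alpha-\zeta|$ are both at most $|\alpha+\zeta|$. For part (c), we have $1\le\zeta\le\sqrt2$, so
$$\phi_s=\Big(1-\frac{\zeta-1}{\alpha-1}\Big)\Big(1-\frac{\zeta-1}{\alpha+\zeta}\Big)^2\ge1-\frac3{2\alpha}\ge\max\{1/2,e^{-3/\alpha}\}.$$

**Case $s<8$.** Put $\xi(y)=\frac{\zeta-1}{\zeta+1}=\frac y{(\zeta+1)^2}$. Then $|\xi|\le1$ and $\xi(s)\ge s/16$. On $[0,\infty)$, the function $\xi$ is increasing and $\xi(y)\le y/4$. Define
$$\phi_s=\frac{\sin w}w,\qquad w^2=\pi^2\frac{\xi(y)}{\xi(s)},$$
which is an entire function of $\xi(y)$.

For $y\ge s$ we have $w\ge\pi$, with equality at $y=s$. This gives (a). Next, $|\phi_s|\le e^{|w|}\le e^{4\pi/\sqrt s}$ gives (b). For $0\le y\le s/16$ we have $w\le\pi/2$, so $\phi_s\ge2/\pi$. This gives (c), since $e^{-3/\sqrt s}<1/2$. ∎

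### B.1 Proof of Lemma 3

Change variables by
$$y=(R-1)(1-p),\qquad x=\frac{(R-1)e^u}{1-e^u}.$$
The second map is a bijection from $[-B,0)$ to $[1,\infty)$. In these variables,
$$g_u(p)=-\frac{R-1}{x+y},\qquad D(p)=\frac{1+y}R.\tag{10}$$
The grid becomes $y=h,2h,\dots,(K-1)h$, where $h=(R-1)/K\ge R/(2K)$.

**First construction.** Let $\nu$ be an atom of mass $-\beta/B$ at $u=-B$. By (10), it has the first three properties of the lemma with $\eta=1/B$.

**Second construction.** Let $M=\lfloor h\ell^2/10^4\rfloor$, and suppose $M\ge1$. Put $s_m=mh$ and
$$\Sigma=\sum_{m=1}^Ms_m^{-1/2}\le2\sqrt{M/h}\le\frac\ell{50},\qquad S(y)=\frac1{(1+\zeta)^3}\prod_{m=1}^M\phi_{s_m}(y)^2.$$

*Values on the grid.* By Lemma 4(a), $S$ vanishes at the first $M$ grid points. At all later grid points,
$$0\le S(y)\le\frac{9^{-M}}{1+y}.\tag{11}$$

*The integral.* Let $h_1=\min\{1,h/16\}$. We have $S\ge0$ on $[0,\infty)$, and $(1+\zeta)^{-3}\ge1/15$ on $[0,1]$. By Lemma 4(c),
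$$I:=\int_0^{R-1}S(y)\,dy\ge\frac{h_1}{15}\max\{4^{-M},e^{-6\Sigma}\}.\tag{12}$$
Since $\Sigma\ge h^{-1/2}$, we also have
$$1/h_1\le1+16\Sigma^2\le\min\{e^{4\Sigma},\ell^2\}.\tag{13}$$

*The measure.* The function $S$ extends continuously to each side of the cut $(-\infty,-1]$, and it is $O(|y|^{-3/2})$ at infinity. Cauchy's formula on a keyhole contour gives
$$S(y)=\int_1^\infty\frac{f(x)}{x+y}\,dx,\qquad f(x)=-\frac1\pi\operatorname{Im}S(-x+i0).$$
On the cut, $|1+\zeta|^2=x$. By Lemma 4(b), $\int_1^\infty|f|\le\frac2\pi e^{26\Sigma}$.

Let $\nu$ be the image of $-(\beta/I)f(x)\,dx$ under $x\mapsto u$. By (10),
$$G_\nu(p)=\frac\beta I(R-1)S(y),\qquad\text{so}\qquad\int u\,d\nu=\int_0^1G_\nu=\beta.$$
By (12), (13) and $\ell\ge10$,
$$\|\nu\|\le15\beta e^{36\Sigma}\le15e^{-0.28\ell}\le1.$$
By (10)–(13), the bound on the grid holds with $\eta=15\ell^2(4/9)^M$.

If $K\le\sqrt R\,\ell/200$, then $M\ge K$. In that case $S$ vanishes on the whole grid, and we can take $\eta=0$.

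**Combining the two.** Let $\Xi=(3/2)^{4M}/(225\ell^4)$. The better construction has $\eta^{-2}\ge\max\{B^2,\Xi\}$. This is also true when $M=0$, because then $\Xi<1$. Since $\max\{1,\Xi\}\ge\Xi^{1/4}$ and $M\ge R\ell^2/(2\cdot10^4K)-1$,
$$\eta^{-2}\ge\max\Big\{B^2,\frac{(3/2)^M}{4\ell}\Big\}\ge c\,\Gamma_c(\ell).\qquad∎$$

### B.2 Proof of Remark 1

On a slate with at most $K$ slots, every fraction $p\in(0,1)$ has $y\ge h$. Repeat the second construction with $s_1=\dots=s_M=h$ and $M=\lfloor\sqrt h\,\ell/50\rfloor$. Again $\Sigma\le\ell/50$, and now (11) holds for every real $y\ge h$. The remaining estimates are unchanged, and they give
$$\eta^{-2}\ge c\Big(B^2+\ell^{-1}e^{c\ell\sqrt{R/K}}\Big).$$
The proofs of parts 2 and 3 of Theorem 3 then apply, with $K$ replaced by the actual slate size in (4) and in the slot probabilities. ∎
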